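# Reachability and Deadlock in Reo: a Classification of All Finite Libraries of Stateless, Data-Agnostic Connectors with One-Place Buffers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reo builds the coordination layer of a system by gluing small connectors, and it lets users add connectors of their own. The dynamic logic *ReLo* states requirements directly on such circuits. Its two basic requirements, reachability and absence of deadlock, both depend on the iteration operator. This work determines their complexity for circuits made of one-place buffers and any fixed finite library of stateless, data-agnostic connectors, under the standard automata semantics of Reo. Deadlock is in P or is PSPACE-complete. Reachability is in P, is NP-complete, or is PSPACE-complete. Three closure properties of the library decide which case occurs. The NP bound holds although shortest runs can be exponentially long, and some libraries have easy deadlock but PSPACE-complete reachability. In contrast, reachability of final states for finite libraries of channels with memory and data, used without buffers, realises every polynomial-time Turing degree in PSPACE.

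## 1 Introduction

Software assembled from existing components can fail even when every component is correct, because the protocol joining them may block or reach an unsafe state. Reo [1] makes this protocol explicit as a circuit of channels and buffers. The set of connectors is open, so each application may use its own library.

Reo circuits are usually verified after translation into another formalism, such as constraint automata [2], which may have exponentially many states. Grilo and Lopes [12] proposed *ReLo* to reason about the circuit itself. With their iteration operator, $\langle\pi^\star\rangle\varphi$ says that the circuit $\pi$ can reach $\varphi$, and $[\pi^\star]\langle\pi\rangle\top$ says that it never deadlocks. This raises a question that an axiomatisation does not answer: for which connectors does the structure of a circuit make iteration easier than a search of its state space?

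This work answers the question for every finite library of *stateless, data-agnostic* connectors used with one-place buffers. Such a connector is described by the sets of its ends that may fire together. The answer is the first row of the following table that applies to the library (Theorem 1).

| Type | Firing sets closed under | Example | Reachability | Deadlock |
|---|---|---|---|---|
| I | $F\setminus G$ | AsyncDrain | P | P |
| II | $F\cap(G\cup H)$ | LossySync | NP-complete | P |
| III | $F\cap G$ | coincidence detector | PSPACE-complete | P |
| IV | none of these | Merger | PSPACE-complete | PSPACE-complete |

Most of the work lies in the two middle rows. In type II, a run may need exponentially many steps, but it splits into polynomially many single steps and reversible phases, each with a short certificate. In type III, a circuit can impose both an exponential demand and an exponential budget on its firings. When the two match, it is forced to make exclusive choices that none of its connectors can express.

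Two consequences follow. One concerns nested *ReLo* formulae. The other concerns the nine canonical connectors listed in [12], with Boolean data. Theorem 2 then shows that, unless P = PSPACE, no finite table of this kind exists for arbitrary channels with memory.

We use the formulae of *ReLo* but interpret a step in the standard way [2, 14], so that synchronisation propagates through the circuit within one step. The transition function of [12] moves data one channel at a time, and no claim is made about that variant.

Section 2 reviews related work and Section 3 fixes the model. Section 4 proves the classification, Section 5 treats channels with memory, and Section 6 lists what remains open.

## 2 Related Work

Bruni, Lanese and Montanari [4] axiomatised stateless connectors, and Koehler and Clarke [14] studied data-agnostic Reo through port automata. Clarke et al. [8] compute a single step of a circuit by constraint solving. Our connectors are the objects used in these works, and our question concerns the iteration of steps.

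The closest results come from Petri nets. Stateless connectors with one-place buffers correspond to a class of nets [5]. Reachability and deadlock are PSPACE-complete for 1-safe nets [7] and for interaction systems [16], while marked graphs have an efficient structural theory [9]. These results account for the two extremes: hardness with the Merger is to be expected, and type I reduces to marked graphs. Lemma 1 is the classical argument of [9]. To our knowledge, the libraries between the extremes had not been classified. Similar constraints on logical clocks occur in the language CCSL, whose bounded scheduling problem is NP-complete [18]. Here the length of a run is unbounded.

Classification by closure properties goes back to Schaefer [17] and to Jeavons, Cohen and Gyssens [13], whose indicator construction we use in Lemma 8. The closure properties themselves are standard in Boolean constraint satisfaction [10]. Dynamic variants include connectivity of solution spaces [11], where the constraints restrict states, and periodic constraints [6], where all variables advance together. In Reo the constraints restrict which nodes move, and any part of a circuit may wait. Theorem 2 follows the idea, due to Bodirsky and Grohe [3], of encoding arbitrary problems into constraints over an infinite domain.

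## 3 Background

### 3.1 Reo Circuits

**Definition 1 (Connector, library).** A *connector* of arity $r$ is a family $R$ of subsets of $\{1,\dots,r\}$ with $\emptyset\in R$. A *library* $\Gamma$ is a finite set of connectors.

**Example 1.** Sync and SyncDrain are $\{\emptyset,\{1,2\}\}$, and the Replicator is $\{\emptyset,\{1,2,3\}\}$. The examples in the table are:

- AsyncDrain: $\{\emptyset,\{1\},\{2\}\}$;
- LossySync: $\{\emptyset,\{1\},\{1,2\}\}$;
- the coincidence detector, which signals when its two inputs fire together: $\{\emptyset,\{1\},\{2\},\{1,2,3\}\}$;
- Merger: $\{\emptyset,\{1,3\},\{2,3\}\}$.

**Definition 2 (Circuit).** A *circuit* $\pi$ over $\Gamma$ consists of a finite set $V$ of *nodes*, a finite list of *buffers* $(u,v)\in V^2$, and a finite list of *constraints* $(R;v_1,\dots,v_r)$ with $R\in\Gamma$ and $v_i\in V$. Nodes may be repeated. The *trace* of $F\subseteq V$ on a constraint is $\{i\mid v_i\in F\}$. The set $F$ is *admissible* if its trace on each constraint belongs to the connector of that constraint.

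**Definition 3 (Marking, step).** A *marking* $t$ assigns $0$ (empty) or $1$ (full) to each buffer. A node $v$ is *enabled* if all buffers $(u,v)$ are full and all buffers $(v,w)$ are empty. A set of nodes is enabled if all its members are.

For $x\in\mathbb Z^V$, put $\partial x(u,v)=x(u)-x(v)$. *Firing* an enabled set $F$ changes $t$ into $t+\partial 1_F$. A *step* fires a nonempty, admissible, enabled set, and a *run* is a finite sequence of steps. A marking is *dead* if it allows no step.

We write $\#v$ for the number of times $v$ fires in a given run. The two ends of a buffer never fire together, and their counts differ by at most one. In particular, a node with a buffer to itself never fires. We call such a node *blocked*. Each construction below has a blocked node $\mathbf 0$, whose loop stays empty.

This is the port automata semantics with an environment that is always ready. A Reo circuit becomes a circuit in our sense by taking its gluing points and boundary ports as nodes. Conversely, each of our nodes can be built in Reo from a boundary input. Replicate the input to every attached source end, and join it by a SyncDrain to every attached sink end. Thus Sync, SyncDrain, Replicator and the one-place FIFO are always available.

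### 3.2 Formulae and Decision Problems

Formulae are given by
$$\varphi::=\top\mid b\mid\neg\varphi\mid\varphi\wedge\varphi\mid\langle\pi\rangle\varphi\mid\langle\pi^\star\rangle\varphi .$$
They are evaluated at markings. The atom $b$ says that buffer $b$ is full. The two diamonds refer to a step and to a possibly empty run, and boxes are their duals. *ReLo* also writes the current marking inside the modality, which we omit.

**Definition 4 (Problems).** Both problems take a circuit $\pi$ over $\Gamma$ and a marking $t$.

- $\mathrm{Reach}(\Gamma)$: given also a conjunction of literals $\varphi$, does $t$ satisfy $\langle\pi^\star\rangle\varphi$?
- $\mathrm{Deadlock}(\Gamma)$: does $t$ satisfy $\langle\pi^\star\rangle\neg\langle\pi\rangle\top$?

Every formula can be evaluated in polynomial space, by recursion on the formula and Savitch's theorem. All our lower bounds for $\mathrm{Reach}$ use targets that specify every buffer.

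## 4 Classifying the Libraries

**Definition 5 (Type).** A library is *closed* under a set operation if each of its connectors is. Its *type* is the first row of the table in Section 1 that applies to it.

Each closure property implies the next, because
$$F\cap(G\cup H)=F\setminus((F\setminus G)\setminus H)\qquad\text{and}\qquad F\cap G=F\cap(G\cup G).$$
Admissible sets inherit these properties from the library, since taking traces commutes with the operations.

### 4.1 Waiting Cycles and the Polynomial Cases

Fix a partition of $V$ into *classes*. An empty buffer $(u,v)$ makes the class of $v$ *wait for* the class of $u$. A full one makes the class of $u$ wait for the class of $v$. A class is enabled exactly when it waits for no class. A *waiting cycle* is a directed cycle of this relation, possibly a loop.

**Lemma 1.** *Let $t$ and $t'=t+\partial x$ be markings, where $x\in\mathbb Z^V$ is constant on classes.*

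1. *If $K$ waits for $K'$ at $t$, then $x(K)\le x(K')$. The markings $t$ and $t'$ have the same waiting cycles.*
2. *Suppose that $x\ge0$ and that $x$ vanishes on all waiting cycles. Then $t'$ is obtained from $t$ by firing enabled classes one at a time, each class $K$ exactly $x(K)$ times. Admissibility is ignored here.*

*Proof.* If $(u,v)$ is empty, then $t'(u,v)\ge0$ gives $x(v)\le x(u)$. If it is full, then $t'(u,v)\le1$ gives $x(u)\le x(v)$. So $x$ is constant along a waiting cycle of $t$, and the buffers of that cycle have the same contents in $t'$. The converse follows by using $-x$.

For part 2, start at a class with $x(K)>0$ and follow the waiting relation. By part 1, $x$ stays positive, so the path never closes a cycle. It therefore ends at an enabled class. Fire that class and decrease its entry of $x$. The waiting cycles are unchanged, so induction applies. ∎

Now let $\Gamma$ be closed under intersection. An *atom* of a circuit is a minimal nonempty admissible set. Every admissible set contains a given atom or is disjoint from it. In particular, distinct atoms are disjoint. A marking is dead exactly when no atom is enabled.

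Atoms can be computed in polynomial time. To find the least admissible set containing $v$, start with $\{v\}$. While some trace is not in its connector, add the nodes of the least member containing that trace, and fail if there is none. The atoms are the minimal sets obtained in this way.

For the next two lemmas, the classes are the atoms and the singletons of all remaining nodes. A *component* is a connected component of the graph that the buffers induce on these classes.

**Lemma 2 (Deadlock criterion).** *Let $\Gamma$ be closed under intersection. No dead marking is reachable from $t$ if and only if some component consists only of atoms and has no waiting cycle at $t$. Hence $\mathrm{Deadlock}(\Gamma)$ is in P.*

*Proof.* Every step is a union of classes, so by Lemma 1 the waiting cycles never change. A component as in the statement therefore always contains a class that waits for no class. This class is an enabled atom.

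Suppose there is no such component. Fire enabled atoms one at a time for as long as possible. Every component has a class that never fires in this process, either because it is not an atom or because it lies on a waiting cycle. Counts across a buffer differ by at most one, so all counts are bounded. The process therefore stops, and it stops at a dead marking. ∎

**Example 2.** After nodes joined by Syncs are identified, the Sequencer of [12] is a ring of three buffers, one of them full. Its three nodes are atoms and there is no waiting cycle. It therefore satisfies $[\pi^\star]\langle\pi\rangle\top$.

**Lemma 3.** *If $\Gamma$ has type I, then $\mathrm{Reach}(\Gamma)$ is in P.*

*Proof.* Removing an atom from an admissible set leaves an admissible set, so every step is a union of atoms. By Lemma 1, the reachable markings are exactly the markings $t+\partial x$ where $x\in\mathbb N^V$ is constant on atoms, zero outside atoms, and zero on waiting cycles. These conditions, the inequalities $0\le t+\partial x\le1$, and the target literals form a system of integer difference constraints. Such a system is solved by a shortest-path algorithm. ∎

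### 4.2 Short Certificates for Long Runs

In this subsection $\Gamma$ is closed under $F\cap(G\cup H)$, and $n=|V|$. For a constraint $(R;v_1,\dots,v_r)$, write $v_i\Rightarrow v_j$ if every member of $R$ containing $i$ also contains $j$. Call a set of nodes *closed* if it is closed under $\Rightarrow$. Admissible sets are closed.

**Lemma 4.** *Every closed subset $G$ of an admissible set $F$ is admissible.*

*Proof.* Fix a constraint with connector $R$, and let $\hat G\subseteq\hat F$ be the two traces. For $i\in\hat G$, let $G_i$ be the intersection of all members of $R$ containing $i$. The trace $\hat F$ is one such member, so $G_i\in R$. Since $G$ is closed, $i\in G_i\subseteq\hat G$. By the closure property, the union of two members of $R$ contained in $\hat F$ is again in $R$. Hence $\hat G=\bigcup_i G_i\in R$. ∎

**Definition 6 (Blocks and clusters).** Let $D$ be the digraph on $V$ with an arc from $v$ to $w$ whenever $v\Rightarrow w$, or a buffer joins $v$ and $w$ in either direction.

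- The *blocks* are the strongly connected components of $D$.
- The *clusters* are the classes of the equivalence generated by the pairs $v\Rightarrow w$ that lie within one block.
- A set is *regular* if it is a union of clusters.
- For a cluster $K$, the least closed regular set containing $K$ is denoted $\overline K$.

Each buffer lies inside one block. An implication either stays inside a cluster or leaves its block. So $\overline K\setminus K$ lies in other blocks, all reachable in $D$ from the block of $K$.

In any run, $\#v\le\#w+1$ for every arc from $v$ to $w$. Consequently
$$\#v<\#w+n\quad\text{whenever $w$ is reachable from $v$ in $D$.}\tag{1}$$

Let $U$ be a set of nodes that no arc of $D$ leaves, so that $U$ is a union of blocks. For markings $s,s'$, write $s\sim_U s'$ if $s'=s+\partial x$ for an integer vector $x$ that is constant on clusters and zero outside $U$. This is an equivalence relation. It is a separate condition on each block, and it can be tested in polynomial time.

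**Definition 7 (Jump).** A pair of markings $(s,s')$ is a *jump* if there is a set $U$ as above such that:

1. $s\sim_U s'$;
2. for every cluster $K\subseteq U$, the set $\overline K$ is admissible and is enabled at some marking $s_K\sim_U s$.

The set $U$ and the markings $s_K$ form a certificate of polynomial size. So being a jump is in NP.

**Lemma 5.** *If $(s,s')$ is a jump, then $s'$ is reachable from $s$.*

*Proof.* Use the clusters as classes in Lemma 1. By condition 2, no cluster in $U$ lies on a waiting cycle at any marking equivalent to $s$.

List the blocks of $U$ as $\beta_1,\dots,\beta_k$ so that no arc goes to an earlier block. We prove the following by downward induction on $i$:

> $(\ast_i)$ If $r\sim_U s\sim_U r'$, and $r,r'$ agree on $\beta_1,\dots,\beta_{i-1}$, then $r'$ is reachable from $r$.

For $i=k+1$ the markings are equal. Let $i\le k$. On $\beta_i$ we have $r'=r+\partial x$ for a vector $x$ that is constant on clusters and supported on $\beta_i$. Adding a constant on $\beta_i$ makes $x\ge0$. Lemma 1 gives clusters $K_1,\dots,K_m$ of $\beta_i$ that are enabled in turn, and whose firing changes the marking of $\beta_i$ from $r$ to $r'$.

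We realise the firing of $K_j$ as follows. First use $(\ast_{i+1})$ to give the later blocks their contents in $s_{K_j}$. Now $K_j$ is enabled, and so is $\overline{K_j}\setminus K_j$, which lies in those later blocks. Fire the admissible set $\overline{K_j}$. This step acts on $\beta_i$ as $K_j$ does, leaves earlier blocks unchanged, and stays in the $\sim_U$-class of $s$.

After $K_m$, one more use of $(\ast_{i+1})$ reaches $r'$. The lemma is $(\ast_1)$. ∎

**Lemma 6.** *If $t'$ is reachable from $t$, then some sequence of $O(n^5)$ steps and jumps leads from $t$ to $t'$. Hence the reachability relation and $\mathrm{Reach}(\Gamma)$ are in NP.*

*Proof.* Take a run from $t$ to $t'$. A step that is not regular separates some pair $v\Rightarrow w$ within a block, so it contains $w$ but not $v$. For a given pair, the number of such steps is $\#w-\#v$, which is less than $n$ by (1). So fewer than $n^3$ steps are not regular. Cut the run at these steps.

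Consider one remaining stretch of regular steps. Let $U$ be the set of nodes $v$ such that every node reachable from $v$ in $D$, including $v$, fires in the stretch. No arc leaves $U$. By (1), applied to the stretch, each node outside $U$ fires fewer than $n$ times. Cut the stretch at the fewer than $n^2$ steps that contain such a node.

We claim that each remaining piece, say from $s$ to $s'$, is a jump. Its steps are regular subsets of $U$, so $s\sim_U s'$. Let $K\subseteq U$ be a cluster. Some step $F$ of the stretch contains $K$, and we let $r$ be the marking at which it fires. Since $F$ is closed and regular, $\overline K\subseteq F$. Thus $\overline K$ is enabled at $r$, and it is admissible by Lemma 4.

Let $s_K$ agree with $r$ on the blocks of $U$ and with $s$ elsewhere. As $\overline K\subseteq U$, it is enabled at $s_K$. Only regular steps separate $r$ and $s$, so $r-s=\partial x$ with $x$ constant on clusters. Restricting $x$ to $U$ gives $s_K\sim_U s$. This proves the claim.

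An NP algorithm guesses the sequence and the certificates of its jumps. It is sound by Lemma 5. ∎

### 4.3 Hardness from Losing Data

**Lemma 7.** *If $\Gamma$ has type II or III, then it can express the constraint $a\to b$, meaning that $b$ fires whenever $a$ does. Moreover, $\mathrm{Reach}(\Gamma)$ is NP-hard.*

*Proof.* Choose $F,G\in R\in\Gamma$ with $F\setminus G\notin R$. Replacing $G$ by $F\cap G$, assume $G\subseteq F$. Attach $a$ at the positions in $F\setminus G$, attach $b$ at those in $G$, and attach $\mathbf 0$ elsewhere. This constraint allows $\emptyset$, $\{b\}$ and $\{a,b\}$, and it forbids $\{a\}$.

We reduce from 3-colourability. Given a graph, build a circuit with:

- a path of three full buffers from $\mathbf 0$ to a node $y$;
- for each vertex $v$, a node $v$, a full buffer $(\mathbf 0,v)$, and the constraint $v\to y$;
- for each edge $e=\{u,v\}$, new nodes $e_u,e_v$, one empty buffer between them, and the constraints $u\to e_u$ and $v\to e_v$.

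The target is that all buffers are empty. In a run to the target, $y$ fires three times and each vertex fires in one of those three steps. Adjacent vertices cannot fire together, because $e_u$ and $e_v$ cannot. This gives a colouring.

Conversely, given a colouring, treat the three colour classes in turn. Edge nodes and inner nodes of the path may fire alone. Use them to enable $y$, and to enable $e_v$ for each $v$ in the class and each edge $e$ at $v$. This is possible because the class contains at most one end of each edge. Fire the class together with these nodes. After the third class, empty the edge buffers. ∎

### 4.4 Hardness from Merging

**Lemma 8.** *If $\Gamma$ has type IV, there is a set of constraints $M(a,b;c)$ on $a,b,c,\mathbf 0$ that allows $\emptyset,\{a,c\},\{b,c\}$ and forbids $\{a\},\{b\},\{c\}$.*

*Proof.* For every $R\in\Gamma$ and all $F,G\in R$, add a constraint with $a$ on $F\setminus G$, $b$ on $G\setminus F$, $c$ on $F\cap G$, and $\mathbf 0$ elsewhere. The sets $\{a,c\}$ and $\{b,c\}$ have traces $F$ and $G$, so they are allowed. If $\{c\}$ were allowed, $\Gamma$ would be closed under intersection. If $\{a\}$ or $\{b\}$ were allowed, it would be closed under difference. ∎

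We have no control over $M$ when both inputs fire. For instance, they may cancel as in an exclusive or. We will use only the following property:

$$\text{if one input of $M$ is idle, the other input fires exactly when the output does.}\tag{2}$$

For distinct nodes $s_1,\dots,s_p$, we say that $g$ *collects* them if the circuit contains $M(g_{j-1},s_j;g_j)$ for $1\le j\le p$, where $g_0=\mathbf 0$, $g_p=g$, and the other $g_j$ are new. For $p=0$ we use $M(\mathbf 0,\mathbf 0;g)$. Suppose at most one $s_j$ fires. Then, by (2), these constraints say exactly that $g_j$ fires if and only if one of $s_1,\dots,s_j$ does.

**Lemma 9.** *If $\Gamma$ has type IV, then $\mathrm{Reach}(\Gamma)$ and $\mathrm{Deadlock}(\Gamma)$ are PSPACE-hard.*

*Proof.* A *toggle program* has finitely many bits and locations, including a halting location $h$. At a location $\ell\ne h$, it flips a bit $\mathrm{bit}(\ell)$ and moves to $\mathrm{next}(\ell,c)$, where $c$ is the old value of that bit. A test takes two flips, and an assignment takes at most two. So these programs simulate polynomial-space Turing machines, with the state and head position stored in the location. Their halting problem is therefore PSPACE-hard, even if all bits are cleared before halting.

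For each location $\ell\ne h$, introduce the following buffers, with distinct new end nodes:

- $\mathit{At}_\ell=(i_\ell,o_\ell)$;
- $\mathit{Copy}_\ell=(u_{\ell,0},u_{\ell,1})$, a private copy of $\mathrm{bit}(\ell)$;
- $\mathit{Read}_{\ell,c}=(r_{\ell,c},w_{\ell,c})$ for $c=0,1$.

Also introduce $\mathit{At}_h=(i_h,\mathbf 0)$. Note that $u_{\ell,c}$ is enabled exactly when $\mathit{Copy}_\ell$ holds $c$. For $\ell\neq h$ and $c=0,1$, impose
$$M(r_{\ell,0},r_{\ell,1};o_\ell)\qquad\text{and}\qquad M(r_{\ell,c},g_{\ell,c};u_{\ell,c}),$$
where the new node $g_{\ell,c}$ collects the nodes $w_{k,c}$ with $k\ne\ell$ and $\mathrm{bit}(k)=\mathrm{bit}(\ell)$. Finally, for every $\ell$, let $i_\ell$ collect the nodes $w_{k,c}$ with $\mathrm{next}(k,c)=\ell$.

A configuration at location $\ell$ is encoded by giving all copies their correct values and making $\mathit{At}_\ell$ the only full $\mathit{At}$ or $\mathit{Read}$ buffer. We show that the circuit executes an instruction in two forced steps.

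*First step.* No $w$-node is enabled, so all collecting nodes are idle. Consider a location $k$ whose copy holds $d$. The node $u_{k,1-d}$ is disabled, so $r_{k,1-d}$ is idle by (2). Again by (2), the nodes $o_k,r_{k,d},u_{k,d}$ fire together or not at all. But $o_k$ is enabled only for $k=\ell$.

So the marking is dead if $\ell=h$. Otherwise its only step is $\{o_\ell,r_{\ell,c},u_{\ell,c}\}$, where $c$ is the value of $\mathrm{bit}(\ell)$. This step empties $\mathit{At}_\ell$, fills $\mathit{Read}_{\ell,c}$ and flips $\mathit{Copy}_\ell$.

*Second step.* Now every $o$-node is disabled, and $w_{\ell,c}$ is the only enabled $w$-node. Again let the copy of $k$ hold $d$. The node $g_{k,1-d}$ is idle, because all other copies of $\mathrm{bit}(\ell)$ still hold $c$. As before, $r_{k,1-d}$ is idle. Since $o_k$ is idle, so is $r_{k,d}$. Hence $u_{k,d}$ fires exactly when $g_{k,d}$ does.

The only step is therefore the one determined by $w_{\ell,c}$, and all its nodes are enabled. It empties $\mathit{Read}_{\ell,c}$, flips the other copies of $\mathrm{bit}(\ell)$, and fills $\mathit{At}_{\mathrm{next}(\ell,c)}$.

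Thus the program halts exactly when the circuit reaches a dead marking. That marking is the encoding of $h$ with all bits cleared. ∎

### 4.5 Hardness without Merging

A library closed under intersection cannot express $M$ by constraints, since allowing $\{a,c\}$ and $\{b,c\}$ forces it to allow $\{c\}$. In type III we exclude the unwanted steps by counting over the whole run.

**Lemma 10.** *A library of type III can express the constraint $c=a\wedge b$, using one auxiliary node without buffers.*

*Proof.* Choose $F,G,H\in R\in\Gamma$ with $F\cap(G\cup H)\notin R$. After intersecting $G$ and $H$ with $F$, we have $G,H\subseteq F$ and $G\cup H\notin R$. Attach $a$ on $G\setminus H$, $b$ on $H\setminus G$, a new node $d$ on $G\cap H$, $c$ on $F\setminus(G\cup H)$, and $\mathbf 0$ elsewhere. Using Lemma 7, add $a\to d$, $b\to d$, $c\to a$ and $c\to b$.

The sets $\emptyset$, $\{a,d\}$, $\{b,d\}$ and $\{a,b,c,d\}$ are allowed. If $c$ fires, so do $a$ and $b$. If $a$ and $b$ fire without $c$, the trace is $G\cup H$, which is forbidden. ∎

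A chain of these constraints with a blocked last output expresses $\neg(a_1\wedge\dots\wedge a_p)$.

The next two gadgets each have an initial and a target marking. A run is *complete* if it leads from the first to the second.

**Lemma 11 (Demand).** *For $k\ge1$ there is a circuit of size $O(k)$, using only implications, with a node $u$ such that every complete run has $\#u\ge2^k$. Some complete run has exactly $2^k$ steps, all containing $u$.*

*Proof.* Take nodes $a_0,\dots,a_k=u$ and $b_0,\dots,b_{k-1}$. Add a buffer $(\mathbf 0,a_0)$, initially full and finally empty. For $i<k$, add a buffer $(a_i,b_i)$, initially and finally empty, and the constraints $a_i\to a_{i+1}$ and $b_i\to a_{i+1}$.

A complete run has $\#a_0=1$ and $\#b_i=\#a_i$. Since $a_i$ and $b_i$ never fire together, $\#a_{i+1}\ge2\,\#a_i$.

For the second claim, let $\sigma_0$ be the sequence consisting of the single set $\{a_0\}$. Obtain $\sigma_{i+1}$ by replacing each set $F$ in $\sigma_i$ with the two sets $F\cup\{a_{i+1}\}$ and $\{b_i,a_{i+1}\}$. In $\sigma_k$ all implications hold, and $a_i$ and $b_i$ alternate, starting with $a_i$ and ending with $b_i$. So $\sigma_k$ is the required run. ∎

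In particular, shortest runs can already be exponentially long in type II.

**Lemma 12 (Budget).** *For $k\ge1$ there is a circuit of size $O(k)$, using implications and conjunctions, with a node $z$ such that every complete run has $\#z\le2^k$. Some complete run has $\#z=2^k$.*

*Proof.* A *link* is a path of three buffers whose two inner nodes are unconstrained. Its *load* is the number of full buffers. It is *packed* if the full buffers are the last ones. Any link can be packed by firing its inner nodes. A packed link of load 1 or 2 lets either end fire, or both together.

Take nodes $z$, $e_0,\dots,e_k$ and $q_0,\dots,q_{k-1}$, with $e_k$ blocked. Impose
$$e_0\to z,\qquad q_i\to z,\qquad e_{i+1}=e_i\wedge q_i\qquad(0\le i<k).$$
Add a link from $z$ to $e_0$ with initial load 1 and final load 2. For $i<k$, add a link from $q_i$ to $e_i$ with initial and final load 1. All links start and end packed.

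The nodes $e_i$ and $q_i$ fire only together with $z$. For such a node $v$, let $\mathrm{miss}(v)=\#z-\#v$, the number of steps containing $z$ but not $v$. In a complete run, the links give $\mathrm{miss}(e_0)=1$ and $\mathrm{miss}(q_i)=\mathrm{miss}(e_i)$. The conjunctions give
$$\mathrm{miss}(e_{i+1})\le\mathrm{miss}(e_i)+\mathrm{miss}(q_i)=2\,\mathrm{miss}(e_i).$$
Since $e_k$ never fires, $\#z=\mathrm{miss}(e_k)\le2^k$.

To attain the bound, perform one step for each $j=0,\dots,2^k-1$, and pack all links after each step. Step $j$ fires:

- the node $z$;
- each $e_i$, unless $j\equiv0\pmod{2^{k-i}}$;
- each $q_i$, unless $j\equiv2^{k-i-1}\pmod{2^{k-i}}$.

Then $e_{i+1}$ is absent exactly when $e_i$ or $q_i$ is absent, and $e_k$ is always absent. The absences of $e_i$ and $q_i$ alternate, starting with $e_i$ and ending with $q_i$. So their link always has load 1 or 2 and ends with load 1. The node $e_0$ is absent only for $j=0$, so the link from $z$ has load 2 from then on. Hence all steps are enabled and the run is complete. ∎

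**Lemma 13.** *If $\Gamma$ has type III, then $\mathrm{Reach}(\Gamma)$ is PSPACE-hard.*

*Proof.* By Lemma 9, we may reduce from reachability of a marking in a circuit $\pi$ over $\{\text{Merger}\}$. Let $\pi$ have $m\ge1$ buffers, and put $N=2^m$. If the target is reachable, it is reachable in fewer than $N$ steps.

Keep the nodes and buffers of $\pi$ and discard its constraints. Add nodes $z$ and $w$, and nodes $v^0,v^1$ for each old node $v$. Impose
$$w\to z,\qquad v^0\to z,\qquad v^1\to z,\qquad\neg(v^0\wedge v^1),\qquad v=w\wedge v^1 .$$
For each old constraint on $(v_1,v_2,v_3)$ and each pattern $\varepsilon\in\{0,1\}^3$ that it forbids, impose
$$\neg\bigl(w\wedge v_1^{\varepsilon_1}\wedge v_2^{\varepsilon_2}\wedge v_3^{\varepsilon_3}\bigr).\tag{3}$$
Attach a separate demand gadget with $k=m$ to each $v^0$ and each $v^1$. Attach a budget gadget with $k=m+1$ to $z$. The initial and target markings combine those of $\pi$ and of the gadgets. The construction takes polynomial time.

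Consider a run to the new target. The node $z$ fires at most $2N$ times. For each $v$, the nodes $v^0$ and $v^1$ fire at least $N$ times each, always with $z$ and never together. Therefore every step containing $z$ contains exactly one of $v^0$ and $v^1$.

A step containing an old node contains $w$, and hence $z$. Its old nodes are those $v$ for which $v^1$ fires, and $v^0$ fires for all the others. By (3), its old nodes form an admissible set of $\pi$. So the run projects to a run of $\pi$ that reaches the target.

Conversely, take a short run of $\pi$ to the target and pad it with empty sets to a sequence $F_1,\dots,F_N$. Replace each $F_j$ by two steps:

1. fire $z$, $w$ and $F_j$, with $v^1$ for $v\in F_j$ and $v^0$ for $v\notin F_j$;
2. fire $z$, with $v^0$ for $v\in F_j$ and $v^1$ for $v\notin F_j$.

Auxiliary nodes of conjunctions fire as in Lemma 10. Each $v^0$ and $v^1$ fires exactly $N$ times, and $z$ fires exactly $2N$ times. Combine these firings, in order, with the complete runs of Lemmas 11 and 12, packing the links in between. Apart from the blocked node, each gadget shares only its distinguished node with the rest of the circuit. The result is therefore a run to the new target. ∎

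### 4.6 The Classification

**Theorem 1.** *Let $\Gamma$ be a finite library of stateless, data-agnostic connectors, used with one-place buffers as in Definitions 2 and 3.*

1. *$\mathrm{Reach}(\Gamma)$ is in P for type I, NP-complete for type II, and PSPACE-complete for types III and IV.*
2. *$\mathrm{Deadlock}(\Gamma)$ is in P for types I, II and III, and PSPACE-complete for type IV.*

*Proof.* Both problems are always in PSPACE. Part 1 follows from Lemma 3 for type I, Lemmas 6 and 7 for type II, Lemma 13 for type III, and Lemma 9 for type IV. Part 2 follows from Lemmas 2 and 9. ∎

**Corollary 1.** *Fix such a library and $d\ge1$. Model checking formulae of modal depth at most $d$ is in $\mathrm P^{\Sigma^p_d}$ for types I and II. It is PSPACE-complete for types III and IV.*

*Proof.* For types I and II, the step relation and, by Lemma 6, the reachability relation are in NP. So each modality costs one polynomially bounded quantifier, and the bound follows by induction on $d$. For types III and IV, apply Theorem 1. ∎

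For the canonical connectors we can also allow data. In the next statement, data range over $\{0,1\}$, Transform applies any function to its datum, and Filter discards the data that fail a chosen predicate.

**Corollary 2.** *Let $\mathcal C$ be a set of canonical connectors containing Sync, SyncDrain, Replicator and FIFO. Consider Reo circuits over $\mathcal C$ whose boundary ports are unconstrained and whose directed cycles all pass through a FIFO. Let targets specify only whether buffers are full or empty.*

1. *If $\mathcal C$ contains Merger or Filter, reachability and deadlock are PSPACE-complete.*
2. *Otherwise deadlock is in P. Reachability is then NP-complete if $\mathcal C$ contains LossySync, and is in P if it does not.*

*Proof.* The PSPACE upper bound is unaffected by finite data. The construction of nodes in Section 3.1 creates no directed cycles, so the lower bounds for Merger and LossySync carry over. For Filter, replicate a new boundary input three ways, and pass two of the copies through Filters for $0$ and $1$ respectively. The three outputs have exactly the firing sets of a Merger.

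Without Merger and Filter, any enabled admissible set can be supplied with data by propagating it from buffers and boundary inputs along the acyclic synchronous paths. Data can therefore be ignored, and Transform behaves as Sync. The resulting library has type II if it contains LossySync and type I otherwise. ∎

## 5 Channels with Memory

Reo also permits user-defined channels with internal state. A *channel with memory* over a finite data set $\Sigma$ is given by a finite automaton over $\Sigma\times\Sigma$. In each step it is either idle, or both its ends fire and it reads the pair of data. All ends at a node fire together with the same datum. There are no buffers in this section.

For a finite library $\Lambda$ of such channels, $\mathrm{Final}(\Lambda)$ asks whether a given circuit can bring all its channels from their initial states to final states simultaneously. Equivalently, it asks for a *solution*: a word at each node such that every channel accepts the pair of words at its ends.

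**Theorem 2.** *For every language $L$ in PSPACE, there is a finite library $\Lambda$ of channels with memory such that $\mathrm{Final}(\Lambda)$ and $L$ are equivalent under polynomial-time Turing reductions.*

*Proof.* After padding, assume that $L\subseteq A^+$ is decided by a deterministic machine that stays within its input cells. A cell's content includes the state if the head is there. Its next content is determined by a local rule from the cell and its two neighbours, where a delimiter stands for a missing neighbour.

A *table* is a word $f\,g\,{|}\rho_1\,{|}\rho_2\cdots{|}\rho_m$ with $m\ge1$. Here $f,g$ are bits, the *rows* $\rho_j$ are words of cell contents, and $\rho_1$ is empty or an initial configuration. Exactly one symbol in each segment ${|}\rho_j$ is underlined. Rows may have different lengths, so tables form a regular language. The library has the following channels.

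- $\mathit{Left}$ accepts $(x,x)$ if $x$ is a table with $f=1$ whose underlined symbols are the delimiters.
- $\mathit{Right}$ accepts $(x,x)$ if $x$ is a table with $g=1$ whose underlined symbols end their segments.
- $\mathit{Next}_a$, for $a\in A$, accepts a pair of tables $(x,y)$ if $y$ is $x$ with every underline moved one place right within its segment, and the newly underlined cell in the first row has input letter $a$. If $f=g=1$, it makes two further checks. The last row must contain the accepting state. Each newly underlined cell after the first row must follow by the local rule from the newly underlined cell of the preceding row and its neighbours.

Finite automata can check all these conditions.

Consider a connected circuit. If it has no $\mathit{Next}$ channel, the table with $f=g=1$ and one empty row solves it. Otherwise, in any solution all nodes carry the same table up to underlining. The position of the underline in the first row shows that the following conditions are necessary:

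1. There is a height function $h$ onto some $\{0,\dots,n\}$ that increases by one along $\mathit{Next}$ channels and is constant along the others.
2. All $\mathit{Next}$ channels entering height $i$ have the same letter $a_i$.
3. $\mathit{Left}$ occurs only at height $0$, and $\mathit{Right}$ only at height $n$.

These can be tested in polynomial time. Suppose they hold, and put $u=a_1\cdots a_n$.

If $\mathit{Left}$ or $\mathit{Right}$ is absent, the circuit has a solution. Take one row, the initial configuration on $u$, and underline position $h(v)$ at node $v$, counting the delimiter as position $0$. Set each flag to $1$ exactly when its channel occurs.

If both occur, every solution has $f=g=1$. By $\mathit{Left}$ and connectedness, every underline at $v$ is at position $h(v)$. By $\mathit{Right}$, every row has length $n$. Each column is checked by some $\mathit{Next}$ channel, so the table is an accepting computation on $u$. Conversely, such a computation gives a solution. Hence the circuit has a solution exactly when $u\in L$.

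Treating connected components separately reduces $\mathrm{Final}(\Lambda)$ to $L$. For the other direction, map $u$ to the path of $\mathit{Next}$ channels spelling $u$, with $\mathit{Left}$ and $\mathit{Right}$ attached at its two ends. ∎

By Ladner's theorem [15], these problems fall into infinitely many degrees unless P = PSPACE.

## 6 Conclusions and Further Work

For stateless, data-agnostic connectors with one-place buffers, the complexity of reachability and deadlock can be read from the firing sets of the library. Closure under intersection gives a structural criterion for deadlock. Closure under $F\cap(G\cup H)$ gives short certificates for reachability, even when all witnessing runs are exponentially long. Closure under difference reduces reachability to shortest paths. Each condition is matched by a hardness result for every library that fails it.

The results also limit what a proof calculus for iteration can achieve in this semantics. For types I and II, steps and jumps give proofs of polynomial size, checkable in polynomial time, of all true reachability statements. For types III and IV, no sound calculus does so unless NP = PSPACE.

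The classification does not cover unbounded buffers, context-dependent connectors, or arbitrary stateless connectors that inspect data. It also remains open whether Theorem 2 holds for data-agnostic libraries that contain the one-place buffer.
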